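# The best accuracy attainable for mixed logit estimators under a maximum sample size

Claude

*Autonomous unpublished manuscript*

**Abstract**

Simulation algorithms for mixed logit models usually fix a maximum number $R$ of draws for each of the $I$ individuals. We determine how closely such an algorithm can approach the exact maximum likelihood estimator in the worst case, when it learns the model only by evaluating it at points of its choice. We assume bounded conditional scores, a polynomial bound on their derivatives, and a log-likelihood that is strongly concave with a sufficiently small fixed modulus $\mu$. We also assume that the reciprocal probabilities of the unlikely choices sum to at most $MI$. If $R/\ln I\to\infty$ and $R\le I^{1-\tau}$ for some $\tau>0$, the smallest attainable error is asymptotic to

$$\frac{\pi M}{4\mu R\ln(I/R)}.$$

The lower bound covers every bias correction and every adaptive choice of draws, and an explicit smooth objective attains it. When $M$ bounds the mean relative simulation variance instead, the optimal order is the same, and a linear combination of ordinary simulated log-likelihoods reaches it. On both classes, the error can be made $o(I^{-1/2})$ if and only if $R\ln I/\sqrt I\to\infty$.

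**Keywords:** Maximum simulated likelihood; Simulation bias; Minimax lower bounds; Mixed logit models

## 1 Introduction

The choice probabilities of a mixed logit model are integrals, and the likelihood involves their logarithms. Replacing each integral by an average over $R$ draws therefore produces a bias, generally of order $1/R$, which does not average out over the $I$ individuals. This is the origin of the classical requirement $R/\sqrt I\to\infty$ (Gouriéroux and Monfort [5], Lee [11]).

Bastin, Cirillo and Toint [3] use estimates of the simulation bias and variance to vary the sample size within a trust-region method. For reasons of memory and time, they generate a fixed maximum number of draws per individual and work on nested subsamples. They prove convergence to critical points of the simulated problem with the maximum sample size. Among their closing questions are how to improve the sampling strategy, and how accurate the result is compared with the true maximum likelihood estimator.

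Several techniques reduce the bias. Lee [11], Bastin and Cirillo [2] and Kristensen and Salanié [8] remove its leading term, and extrapolation can remove further terms (Lemaire and Pagès [12]). These techniques rest on expansions in powers of $1/R$, which are not uniform once some choice probabilities are of order $1/R$. They do not say what the best use of $R$ draws would achieve. Recent work of Mendes [14] on integrated likelihoods and of Nguyen [15] on nested simulation concerns a total budget, with no maximum per individual.

In this paper we find the best worst-case error under such a maximum, including its constant. We consider methods that treat the integrands as black boxes. The instances have bounded conditional scores, polynomially bounded second derivatives, a strongly concave log-likelihood and a bounded mean reciprocal choice probability. For $R\to\infty$ with $R\le I^{1-\tau}$, and a sufficiently small concavity modulus $\mu$, the optimal error is asymptotic to $\pi M/(4\mu d^2)$. Here $d$ is an explicit integer, with $d^2\sim R\ln(I/R)$ when $R/\ln I\to\infty$.

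We also obtain the optimal order when the bound on reciprocal probabilities is replaced by a bound on the bias statistic of [3]. In this worst-case sense, and for $R\ge\ln I$, the error $1/R$ can be divided by a factor of order $\ln I$ and no more. The lower bound does not apply to methods that exploit a known functional form of the integrands, or their smoothness in the integration variable.

Our proofs use polynomial approximation and moment matching, as developed for large alphabets by Jiao, Venkat, Han and Weissman [7], Wu and Yang [19] and Polyanskiy and Wu [16]. The closest results concern the estimation of a binomial mixing distribution (Tian, Kong and Valiant [17], Vinayak, Kong, Valiant and Kakade [18], Lee and Kennedy [10]). In particular, the degree $\sqrt{R\ln I}$ appears in [18], where Wasserstein rates are matched up to constants for $R$ up to about $I^{2/9}$. We obtain an exact constant for our problem by using the eigenvalues of Derriennic [4] in both bounds, after localising to small probabilities. Replacing the logarithm of a simulated frequency by another transform of the count is an idea of Lee and Song [9], although our transform is different.

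Section 2 states the problem and collects the polynomial tools. Section 3 describes two algorithms, and Section 4 analyses their accuracy. Section 5 proves the lower bound, and Section 6 concludes.

## 2 The mixed logit problem

### 2.1 The model and the admissible methods

Let $\Theta$ be the closed unit ball of $\mathbb R^m$, and let $\omega$ have a fixed atomless distribution. The *kernel* $L_i(\omega,\theta)\in(0,1)$ is the logit probability, given $\omega$, of the choice made by individual $i$. As in [3], the utilities need not be linear. Any kernel then arises from a binary logit with utility difference $\ln(L_i/(1-L_i))$. Put

$$P_i(\theta)=E[L_i(\omega,\theta)],\qquad \sigma_i^2(\theta)=\operatorname{Var}[L_i(\omega,\theta)],\qquad LL(\theta)=\frac1I\sum_{i=1}^I\ln P_i(\theta).$$

An *instance* is a list of $I$ kernels. The goal is to compute the maximiser $\theta^*$ of $LL$ on $\Theta$. Given independent draws $\omega_{ir}$, the usual approximation with $n$ draws is

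$$SLL^n(\theta)=\frac1I\sum_{i=1}^I\ln\Big(\frac1n\sum_{r=1}^nL_i(\omega_{ir},\theta)\Big).$$

A *method with maximum sample size $R$* repeatedly selects a pair $(i,\omega)$ and receives the whole function $L_i(\omega,\cdot)$. It may select each individual at most $R$ times, and it finally returns a point $\hat\theta$. Its choices may be random and may depend on all earlier answers. Iterations, derivatives and arithmetic are free. This includes the algorithm of [3] with $R_{\max}=R$, bias corrections, importance sampling and quasi-Monte Carlo rules.

We fix $m$, $\mu>0$, $M>0$ and $\tau\in(0,1)$, and use the following assumptions.

**A.0** $I\to\infty$, $R\to\infty$ and $R\le I^{1-\tau}$.

**A.1** Each kernel is twice continuously differentiable in $\theta$, with $\|\nabla\ln L_i\|\le1$ and $\|\nabla^2\ln L_i\|\le I$.

**A.2** All eigenvalues of $-\nabla^2LL(\theta)$ are at least $\mu$, for all $\theta\in\Theta$.

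**A.3** For all $\theta\in\Theta$, $\ \frac1I\sum_{i:\,P_i(\theta)<1/2}1/P_i(\theta)\le M$.

**A.4** For all $\theta\in\Theta$, $\ \frac1I\sum_i\sigma_i^2(\theta)/P_i(\theta)^2\le M$.

Each upper bound uses only one of A.3 and A.4. To interpret A.3, note that if a choice is generated by the model at $\theta$, the expectation of $1/P_i(\theta)$ is the number of alternatives. Assumption A.4 says that the bias approximation (9) of [3] is at most $M/(2R)$ in absolute value.

We write $Q=I/R$, so that $Q\ge I^\tau$. We also use a fixed parameter $\eta\in(0,1/2]$ and put $\rho=1-\eta$. The terms $O(\cdot)$ and $o(\cdot)$ may depend on the fixed parameters, but never on the instance or the method.

### 2.2 The effective degree

Define

$$\lambda_k=\prod_{j=1}^k\frac{R+1-j}{R+1+j}\quad(0\le k\le R),\qquad\lambda_k=0\quad(k>R),$$

and

$$d=\max\{k:\lambda_k\ge1/Q\}.\tag{1}$$

**Lemma 1.** *Under A.0, $d^2$ is of exact order $R\min\{R,\ln Q\}$, with absolute constants. Moreover $d^2/R\to\infty$ and $d^2\le2R\ln I$. If $R/\ln I\to\infty$, then $d^2\sim R\ln Q$. Finally,*

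$$\lambda_k\ge Q^{-1+\eta}\ \text{ if }k\le(1-\eta)d,\qquad \lambda_k\le Q^{-1-\eta}\ \text{ if }k\ge(1+\eta)(d+1).\tag{2}$$

*Proof.* The terms $\ln\frac{R+1+j}{R+1-j}$ increase with $j$ and lie between $2j/(R+1)$ and $2j/(R+1-j)$. Summing up to $d$ and up to $d+1$ gives

$$d(d+1)\le(R+1)\ln Q,\qquad (R-d)\ln Q\le(d+1)(d+2),$$

the second inequality being trivial if $d=R$. These inequalities and $d\le R$ give the claims on $d^2$, on separating the cases $d\le R/2$ and $d>R/2$. Since $-k^{-1}\ln\lambda_k$ is nondecreasing, (2) follows from (1). □

### 2.3 Useful polynomials

Let $b_n(p)=\binom Rnp^n(1-p)^{R-n}$ for $0\le n\le R$, and let $t(p)=\rho p/(1-\eta p)$. Direct substitution gives

$$\rho^nb_n(p)=(1-\eta p)^R\,b_n(t(p)),\qquad \rho p\le t(p)\le p.\tag{3}$$

Let $\psi_k$ be the Legendre polynomials shifted to $[0,1]$, so that $|\psi_k|\le1$ and $\int_0^1\psi_k^2=1/(2k+1)$. They are the eigenfunctions of the Bernstein–Durrmeyer operator, with eigenvalues $\lambda_k$ (Derriennic [4]). Equivalently,

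$$(R+1)\sum_{n=0}^Rb_n(p)b_n(q)=\sum_{k=0}^R(2k+1)\lambda_k\psi_k(p)\psi_k(q).\tag{4}$$

**Lemma 2.** *(a) If $F=\sum_na_nb_n$ has degree at most $k\le R$, then $\sum_na_n^2\le(R+1)\lambda_k^{-1}\int_0^1F^2$.*

*(b) If a signed measure $\nu$ on $[0,1]$, of total variation $\|\nu\|$, annihilates the polynomials of degree less than $k$, then $\sum_n(\int b_n\,d\nu)^2\le2\lambda_k\|\nu\|^2$.*

*Proof.* (a) Write $F=\sum_{j\le k}f_j\psi_j$ and put $G=\sum_{j\le k}f_j\psi_j/\lambda_j$. By (4) and the linear independence of the $b_n$, we have $a_n=(R+1)\int b_nG$. A second use of (4) gives

$$\sum_na_n^2=(R+1)\sum_{j\le k}\frac{f_j^2}{(2j+1)\lambda_j},$$

and the $\lambda_j$ decrease.

(b) The claim is trivial for $k>R$. Otherwise, (4) bounds the sum by $\|\nu\|^2(R+1)^{-1}\sum_{j\ge k}(2j+1)\lambda_j$. Since

$$(2j+1)\lambda_j=(R+1+j)\lambda_j-(R+2+j)\lambda_{j+1},$$

the last sum equals $(R+1+k)\lambda_k\le2(R+1)\lambda_k$. □

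The constant $\pi/4$ comes from a classical Chebyshev construction. For an integer $D\ge2$, let $T_D$ be the Chebyshev polynomial, put $x_0=\cos(\pi/(2D))$, and define

$$\delta_D=\frac1D\tan\frac{\pi}{4D},\qquad F_D(p)=-\frac{\delta_D}{p}\,T_D\big(x_0-(1+x_0)p\big).$$

Since $T_D(x_0)=0$, $F_D$ is a polynomial of degree $D-1$. Note that $\delta_D\le D^{-2}$ and $\delta_D\sim\pi/(4D^2)$.

**Lemma 3.** *We have $F_D(0)=1$ and $|F_D(p)|\le\min\{1,\delta_D/p\}$ on $(0,1]$. There are nodes $\delta_D\le p_1<\dots<p_D=1$ and weights $\ell_k$ such that*

$$\sum_k\ell_kF(p_k)=F(0)\ \text{ whenever }\deg F<D,\qquad\sum_k\frac{|\ell_k|}{p_k}=\frac1{\delta_D}.$$

*Proof.* Put $x=x_0-(1+x_0)p\in[-1,x_0]$. The bound $\delta_D/p$ follows from $|T_D(x)|\le1$. Since $(1+x_0)T_D'(x_0)=1/\delta_D$,

$$F_D(p)=\frac{T_D(x_0)-T_D(x)}{(x_0-x)\,T_D'(x_0)},$$

so $F_D(0)=1$. On $[-x_0,x_0]$ we have $|T_D'|\le D/\sqrt{1-x_0^2}=T_D'(x_0)$. Hence $|F_D(p)|\le1$ if $x\ge-x_0$. If $x<-x_0$, then $p>1/2>\delta_D$ and the same bound holds.

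Let $p_k$ correspond to $x=\cos(k\pi/D)$. Then $p_kF_D(p_k)=(-1)^{k-1}\delta_D$, which also gives $p_1\ge\delta_D$. Take the Lagrange weights $\ell_k=\prod_{j\ne k}p_j/(p_j-p_k)$, which have sign $(-1)^{k-1}$. Applying the interpolation formula to $F_D$ gives $1=\delta_D\sum_k|\ell_k|/p_k$. □

## 3 Two algorithms with a maximum sample size

Both algorithms generate $R$ independent draws per individual once, and build a smooth objective $H$ from them. They return a *first-order critical point* of $H$, that is, a point $\hat\theta\in\Theta$ with $\langle\nabla H(\hat\theta),\theta-\hat\theta\rangle\le0$ for all $\theta\in\Theta$.

### 3.1 A transformed likelihood

The first algorithm treats the values $L_i(\omega_{ir},\theta)$ as success probabilities. It replaces the logarithm by a modified harmonic sum of the number of successes.

**Algorithm 1: Transformed simulated likelihood**

**Step 0. Coefficients.** Set $D=\lfloor(1-\eta)d\rfloor$ and write $F_D=\sum_{n=0}^Ra_nb_n$. Define

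$$c_n=\rho^na_n,\qquad h(0)=0,\qquad h(n)=\sum_{k=1}^n\frac{1-c_k}{k}.$$

**Step 1. Objective.** Given the draws, let $X_{i1},\dots,X_{iR}$ denote independent Bernoulli variables with means $L_i(\omega_{ir},\theta)$. Define

$$H_i(\theta)=E\Big[h\Big(\sum_rX_{ir}\Big)\,\Big|\,\omega_{i1},\dots,\omega_{iR}\Big],\qquad H=\frac1I\sum_iH_i.$$

**Step 2. Optimisation.** Return a first-order critical point of $H$.

Step 1 needs no further simulation. The conditional law of the count is given by the coefficients of the polynomial $\prod_r\big(1+(z-1)L_i(\omega_{ir},\theta)\big)$.

### 3.2 A combination of nested samples

The second algorithm uses only simulated log-likelihoods on nested subsamples, which are the functions evaluated in [3]. It involves an absolute constant $\epsilon_0\in(0,1/4]$, fixed in Section 4.3.

**Algorithm 2: Extrapolation over nested samples**

**Step 0. Coefficients.** Set $k=\lfloor\epsilon_0\min\{R,\ln Q\}\rfloor$, $J=4k-2$ and $r_0=\lfloor R/J\rfloor$. Define $\alpha_1,\dots,\alpha_J$ by

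$$K(z):=\frac{(1-z)F_k(z)^4}{\int_0^1(1-y)F_k(y)^4\,dy}=\sum_{j=1}^J\alpha_j\,j(1-z)^{j-1}.$$

**Step 1. Objective.** Set $H=\sum_{j=1}^J\alpha_j\,SLL^{jr_0}$.

**Step 2. Optimisation.** Return a first-order critical point of $H$.

## 4 Accuracy of the algorithms

### 4.1 From gradients to estimators

We first show that only the bias of the gradient matters, provided the coefficients are not too large.

**Lemma 4.** *Suppose that A.0 and A.2 hold. Let $H=I^{-1}\sum_iH_i$, where the $H_i$ are independent, twice continuously differentiable random functions. Suppose that, uniformly on $\Theta$ and with deterministic constants,*

$$\|\nabla H_i\|=O(Q^{1/2}),\qquad\|\nabla^2H_i\|=O(I^3),\qquad\sum_iE\|\nabla H_i-\nabla\ln P_i\|^2=O(Q^{2-\eta}),$$

*and $\|E\nabla H-\nabla LL\|\le\Delta$. Then, with probability $1-o(1)$, every first-order critical point of $H$ satisfies $\|\hat\theta-\theta^*\|\le\Delta/\mu+o(d^{-2})$.*

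*Proof.* Fix $\theta$. By Bernstein's inequality, a given coordinate of $\sum_i(\nabla H_i-E\nabla H_i)$ exceeds $Q/\ln^2I$ in absolute value with probability at most $2\exp(-cQ^\eta/\ln^4I)$, for some $c>0$. Since $Q\ge I^\tau$, we may take a union bound over the coordinates and over an $I^{-5}$-net of $\Theta$ with $O(I^{5m})$ points. The Hessian bound and Lemma 1 then give, with probability $1-o(1)$,

$$\sup_\Theta\|\nabla H-E\nabla H\|=O\Big(\frac1{R\ln^2I}\Big)=o(d^{-2}).$$

By A.2 and the first-order conditions at $\theta^*$ and $\hat\theta$,

$$\mu\|\hat\theta-\theta^*\|^2\le\langle\nabla LL(\hat\theta)-\nabla LL(\theta^*),\theta^*-\hat\theta\rangle\le\langle\nabla LL(\hat\theta)-\nabla H(\hat\theta),\theta^*-\hat\theta\rangle.$$

The result follows from the Cauchy–Schwarz inequality. □

In the next two proofs we fix $i$ and $\theta$, and write $L_r=L_i(\omega_{ir},\theta)$, $s_r=\nabla\ln L_r$ and $P=P_i(\theta)$. We drop the index $r$ for a generic draw. Then $g:=\nabla\ln P=E[Ls]/P$, and $\|g\|\le1$.

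### 4.2 The sharp upper bound

**Theorem 1.** *Suppose that A.0–A.3 hold. With probability $1-o(1)$, every possible output of Algorithm 1 satisfies*

$$\|\hat\theta-\theta^*\|\le\frac{1+o(1)}{(1-\eta)^3}\cdot\frac{\pi M}{4\mu d^2}.$$

*Proof.* Let $A=\max_n|a_n|$. We have $c_0=a_0=F_D(0)=1$, so $A\ge1$. Lemma 3 gives $\int_0^1F_D^2\le2\delta_D$, and Lemma 1 gives $R\delta_D\to0$. By Lemma 2(a) and (2), for large $I$,

$$A^2\le2(R+1)\delta_DQ^{1-\eta}\le Q^{1-\eta}.\tag{5}$$

Let $N=\sum_rX_{ir}$. The function $H_i$ is affine in each $L_r$, and its partial derivative in $L_r$ is the conditional mean of $h(N-X_{ir}+1)-h(N-X_{ir})$. Since $\nabla L_r=L_rs_r$,

$$\nabla H_i=E[Z\mid\omega_{i1},\dots,\omega_{iR}],\qquad Z=(1-c_N)\bar s,$$

where $\bar s=N^{-1}\sum_rX_{ir}s_r$ if $N\ge1$, and $\bar s=0$ otherwise. In particular $\|\nabla H_i\|\le2A$. The first and second differences of $h$ are bounded by $2A$ and $4A$, so

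$$\|\nabla^2H_i\|\le2AR(I+1)+4AR^2=O(I^3).$$

Unconditionally, $N$ is binomial with parameters $R$ and $P$. Given the $X_{ir}$, the vectors $s_r$ with $X_{ir}=1$ are independent with mean $g$. Using $c_0=1$ and (3), we obtain

$$EZ-g=-g\sum_nc_nb_n(P)=-g\,(1-\eta P)^RF_D(t(P)).$$

The norm of this vector is at most $e^{-\eta RP}\delta_D/(\rho P)$. Averaging over the individuals and using A.3 gives

$$\|E\nabla H-\nabla LL\|\le\frac{\delta_D}{\rho}\big(M+2e^{-\eta R/2}\big).\tag{6}$$

For the second moment, we have

$$Ec_N^2\le A^2E\rho^N=A^2(1-\eta P)^R\le\frac{A^2}{\eta RP},\qquad E\|\bar s-g\|^2\le E\frac2{N+1}\le\frac2{RP}.$$

By Jensen's inequality, $E\|\nabla H_i-g\|^2\le E\|Z-g\|^2\le4A^2/(\eta RP)$. Assumption A.3 implies $\sum_i1/P_i\le(M+2)I$. By (5), the sum of these second moments is therefore $O(Q^{2-\eta})$.

Lemma 4 applies with the bias bound (6), and $\delta_D\sim\pi/(4\rho^2d^2)$. □

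### 4.3 An upper bound under the variance condition

**Theorem 2.** *Suppose that A.0–A.2 and A.4 hold. There is an absolute constant $C$ such that, with probability $1-o(1)$, every possible output of Algorithm 2 satisfies*

$$\|\hat\theta-\theta^*\|\le\frac{C(1+M)}{\mu d^2}.$$

*Proof.* Put $v=E[L^2]/P^2$. By A.4, the average of $v$ over the individuals is at most $1+M$. We have $H=I^{-1}\sum_iH_i$ with

$$\nabla H_i=\sum_j\alpha_jG_{jr_0},\qquad G_n=\frac{\sum_{r\le n}L_rs_r}{\sum_{r\le n}L_r},\qquad\sum_j\alpha_j=\int_0^1K=1.$$

We begin with the bias. The map $y\mapsto u=1-E[e^{-yL}]$ is an increasing bijection from $[0,\infty)$ to $[0,1)$. Writing the reciprocal of the denominator of $G_n$ as a Laplace integral gives

$$EG_n=n\int_0^\infty E[Lse^{-yL}]\,\big(E[e^{-yL}]\big)^{n-1}dy=\int_0^1n(1-u)^{n-1}g(u)\,du,\tag{7}$$

where $g(u)=E[Lse^{-yL}]/E[Le^{-yL}]$.

The vector $g$ is a convex combination of $g(u)$ and a vector of norm at most one. The latter has weight $E[L(1-e^{-yL})]/P\le\min\{1,yvP\}$. If $yvP\le1$, then $u\ge yP-y^2vP^2/2\ge yP/2$. If $yvP>1$, then $u\ge1/(2v)$ by monotonicity. In both cases,

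$$\|g(u)-g\|\le2\min\{1,yvP\}\le4vu.$$

Substitute $z=1-(1-u)^{r_0}$ in (7) and sum over $j$. This gives $E\nabla H_i=\int_0^1K(z)g(u(z))\,dz$, where $u(z)\le-\ln(1-z)/r_0$.

Markov's polynomial inequality gives $|F_k'|\le2k^2$ on $[0,1]$. Hence $F_k\ge1/2$ on $[0,1/(4k^2)]$, and the denominator of $K$ is at least $1/(128k^2)$. Also $-(1-z)\ln(1-z)\le z$, and Lemma 3 gives $\int_0^1zF_k^4\,dz\le\delta_k^2\le k^{-4}$. Since $r_0\ge R/(8k)$,

$$\|E\nabla H_i-g\|\le\frac{512\,v}{r_0k^2}\le\frac{4096\,v}{Rk}.\tag{8}$$

We now check the other conditions of Lemma 4. The polynomial $K$ has degree less than $4k$ and is bounded by $128k^2$ on $[0,1]$. Expanding it in shifted Chebyshev polynomials shows that $A:=\sum_j|\alpha_j|\le e^{C_1k}$, with $C_1$ absolute. We take $\epsilon_0=\min\{1/4,1/(8C_1)\}$, so that $A\le Q^{1/8}$. By A.1, $\|\nabla H_i\|\le A$ and $\|\nabla^2H_i\|\le A(I+1)$.

With $W=(nP)^{-1}\sum_{r\le n}L_r$, we have $G_n-g=(1-W)G_n+(WG_n-g)$. Each term has second moment at most $v/n$, which gives the standard bound $E\|G_n-g\|^2\le4v/n$ (see [1]). Consequently

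$$\sum_iE\|\nabla H_i-\nabla\ln P_i\|^2\le\frac{4A^2(1+M)I}{r_0}=O(Q^{3/2}).$$

Lemma 4 with $\eta=1/2$, the bound (8) and Lemma 1 complete the proof. □

## 5 A lower bound for all methods

### 5.1 The bound and its proof

**Theorem 3.** *Suppose that A.0 holds and that $\mu\le1/(25m)$, and fix $\varepsilon\in(0,1)$. For every method with maximum sample size $R$, there is an instance satisfying A.1–A.4 on which*

$$\Pr\Big[\|\hat\theta-\theta^*\|\le(1-\varepsilon)\frac{\pi M}{4\mu d^2}\Big]\le\frac12+o(1).$$

*If the instance must be a binary logit whose utilities are affine in $\theta$, the same holds with the radius $\pi M/(32\mu d^2)$.*

*Proof.* We construct two random populations whose estimators have opposite signs, and then show that $R$ draws per individual cannot distinguish them.

*A signed measure.* Fix $\eta\in(0,1/10)$ and put

$$D_0=\lceil(1+\eta)(d+1)\rceil,\qquad D_1=\lceil\eta d\rceil,\qquad D=D_0+D_1-1.$$

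Take the nodes and weights of Lemma 3 for this $D$, and let $w_k=\ell_kF_{D_1}(p_k)$. The two bounds on $|F_{D_1}|$ give

$$\sum_k\frac{|w_k|}{p_k}\le\frac1{\delta_D},\qquad\sum_k|w_k|\le\frac{\delta_{D_1}}{\delta_D}=O(1).\tag{9}$$

Let $\nu$ have mass $w_k$ at $p_k$ and mass $-1$ at $0$, and put $u_n=\int b_n\,d\nu$. If $\deg F<D_0$, then $\deg(FF_{D_1})<D$, so $\nu$ annihilates $F$. Lemma 2(b) and (2) give

$$\sum_{n=0}^Ru_n^2=O(Q^{-1-\eta}).\tag{10}$$

By the Cauchy–Schwarz inequality it follows that

$$\sum_kw_k(1-\eta p_k)^R=1+\sum_n\rho^nu_n=1+o(1).\tag{11}$$

*Two distributions of types.* Let $f:[-1,1]\to(0,1)$ be a smooth function, independent of $I$, with $|f'|\le f$ and $s_0:=f'(0)/f(0)>0$. We choose it at the end of the proof. Let $f_{\min}$ be its minimum, and put

$$\gamma=\rho^2f_{\min}M\delta_D,\qquad\kappa=\frac1{\ln^2I},\qquad a=\frac1{2R+2}.$$

A *type* is a pair $(q,\xi)\in(0,1]\times\{-1,1\}$. Define two positive measures $\Pi_+$ and $\Pi_-$ on types by

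$$\int\phi\,d\Pi_\pm=\gamma\sum_k|w_k|(1-\eta p_k)^R\,\phi\big(t(p_k),\pm\operatorname{sgn}w_k\big)+\kappa\sum_{\xi=\pm1}\int_a^1(1-\eta p)^R\,\phi(t(p),\xi)\,dp.$$

Note that $\gamma$ is of exact order $d^{-2}$, which is $o(1/R)$. From (3), (9) and (11),

$$\int d\Pi_\pm=O(1/R),\qquad\int\xi\,d\Pi_\pm=\pm\gamma(1+o(1)),\qquad\int\frac{d\Pi_\pm}q\le\rho f_{\min}M+o(1).\tag{12}$$

For large $I$, both measures are supported on $q\ge\rho\delta_D\ge1/I$.

*Two populations.* Let $\Lambda(y)=1/(1+e^{-y})$ and $I_0=\lceil0.45I/m\rceil$. For each coordinate $j$, include $I_0$ individuals with kernel $\Lambda(3+x\theta_j)$ and $I_0$ with kernel $\Lambda(3-x\theta_j)$. These kernels do not depend on $\omega$. They contribute $\sum_j\Gamma(\theta_j)$ to $LL$, where $\Gamma$ is even and

$$-\Gamma''(y)=\frac{I_0}Ix^2\big[\Lambda'(3+xy)+\Lambda'(3-xy)\big].$$

Since $0.9\,\Lambda'(3)>1/25$, for large $I$ we can choose $x\in(0,1]$ so that $-\Gamma''(0)=\mu+R^{-1/2}$. The function $\Lambda'$ is convex on $[2,4]$, so $-\Gamma''\ge\mu+R^{-1/2}$ on $[-1,1]$.

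There remain $I'=I-2mI_0\sim I/10$ individuals. In population $\pm$, each of them independently receives a type according to the measure $(I/I')\Pi_\pm$, which has mass $o(1)$. We call such an individual *active*. With the remaining probability, the individual is *neutral* and has the constant kernel $1/2$.

Partition the space of $\omega$ into $I^4$ cells of equal probability. For an active individual of type $(q_i,\xi_i)$, mark each cell independently with probability $q_i$, and set

$$L_i(\omega,\theta)=\begin{cases}f(\xi_i\theta_1)&\text{if $\omega$ lies in a marked cell,}\\ I^{-4}&\text{otherwise.}\end{cases}$$

All kernels satisfy A.1 for large $I$.

*The estimators of the two populations.* For any function $\phi$ of the type, $I^{-1}\sum_{\text{active}}\phi(q_i,\xi_i)$ has mean $\int\phi\,d\Pi_\pm$ and variance at most $I^{-1}\int\phi^2d\Pi_\pm$. For $\phi=1$ and $\phi=\xi$, this variance is $O(1/(IR))=o(\gamma^2)$, by Lemma 1. For $\phi=1/q$, it is $O(d^2/I)=o(1)$. By (12) and Chebyshev's inequality, with probability $1-o(1)$ there are $O(I/R)$ active individuals and

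$$\frac1I\sum_{\text{active}}\xi_i=\pm\gamma(1+o(1)),\qquad\frac1I\sum_{\text{active}}\frac1{q_i}\le\rho f_{\min}M+o(1).\tag{13}$$

Let $\hat q_i$ be the proportion of marked cells. Since $q_i\ge1/I$, Chebyshev's inequality and a union bound give $|\hat q_i/q_i-1|\le I^{-1/2}$ for all active $i$, with probability at least $1-1/I$. We work on the intersection of these events.

An active individual has $P_i\ge\hat q_if_{\min}$ and $\sigma_i^2/P_i^2\le1/P_i$. Every other individual has $P_i\ge1/2$ and $\sigma_i=0$. Thus (13) implies both A.3 and A.4 for large $I$.

For an active individual,

$$\ln P_i(\theta)=\ln\hat q_i+\ln\big(f(\xi_i\theta_1)+z_i\big),\qquad0\le z_i\le2I^{-3},$$

with $z_i$ independent of $\theta$. Up to a constant, we therefore have $LL(\theta)=\sum_j\Gamma(\theta_j)+U(\theta_1)$, where

$$U'(0)=\pm s_0\gamma(1+o(1)),\qquad\sup|U''|=O(1/R).$$

It follows that A.2 holds for large $I$. Moreover $\theta_j^*=0$ for $j\ge2$, and $|\theta_1^*|\le|U'(0)|/\mu=o(1)$. The maximiser is thus interior. As $\Gamma'''$ is bounded, the first-order condition gives

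$$\theta_1^*=\pm(1+o(1))\frac{s_0\gamma}\mu=\pm(1+o(1))\,\frac{s_0f_{\min}(1-\eta)^2}{(1+2\eta)^2}\cdot\frac{\pi M}{4\mu d^2}.\tag{14}$$

*The populations cannot be distinguished.* A second query in the same cell of the same individual gives no new information. Given the types, a query in a new cell of an active individual finds a mark with probability $q_i$, independently of the past. The method can therefore be simulated from a table with $I'$ independent rows, using the next entry of a row whenever a new cell is visited. A row is either neutral or consists of $R$ conditionally independent answers, and a marked answer reveals $\xi_i$.

Summarise a row as "neutral", as "active with no mark", or as a pair $(n,\xi)$, where $n\ge1$ is the number of marks. Given its summary, a row has the same law in both populations. Let $\mathsf P_\pm$ be the laws of the summary.

The first two summaries are equally likely under $\mathsf P_+$ and $\mathsf P_-$, because $\Pi_+$ and $\Pi_-$ have the same marginal in $q$. For $n\ge1$ we have $u_n=\sum_kw_kb_n(p_k)$ and $\int_a^1b_n\ge1/(R+1)-a=a$. Hence (3) gives

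$$\mathsf P_+(n,\xi)-\mathsf P_-(n,\xi)=\frac I{I'}\,\xi\rho^n\gamma u_n,\qquad\mathsf P_-(n,\xi)\ge\frac I{I'}\,\rho^n\kappa a.$$

Using (10) and $\gamma=O(1/R)$, we obtain

$$I'\,\chi^2(\mathsf P_+\|\mathsf P_-)\le\frac{2I\gamma^2}{\kappa a}\sum_{n\ge1}u_n^2=O(Q^{-\eta}\ln^2I)=o(1).$$

The left side bounds the Kullback–Leibler divergence between the two tables. By Pinsker's inequality, their total variation distance is $o(1)$. Every method thus satisfies

$$\Pr\nolimits_+[\hat\theta_1>0]+\Pr\nolimits_-[\hat\theta_1<0]\le1+o(1).\tag{15}$$

*Choice of $f$.* For the first claim, take $f(y)=1-2\eta+\eta(1-3\eta)\sin(y/\eta)$. Then $|f'|\le1-3\eta\le f<1$, and $s_0f_{\min}\to1$ as $\eta\to0$. For the second claim, take $f=\Lambda$. All kernels are then binary logit probabilities with affine utilities, and $s_0f_{\min}=\Lambda(-1)/2>1/8$.

In either case, choose $\eta$ so small that $|\theta_1^*|$ in (14) eventually exceeds the radius in the statement. An output within that radius must then have a first coordinate of the correct sign. Suppose that the method achieves the radius with probability at least $p^*$ on every instance of the class. Each term on the left of (15) is then at least $p^*(1-o(1))$. Hence $p^*\le1/2+o(1)$. □

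### 5.2 The required maximum sample size

Since $\eta$ and $\varepsilon$ are arbitrary, Theorems 1 and 3 identify $\pi M/(4\mu d^2)$ as the asymptotically optimal error under A.0–A.3 when $\mu\le1/(25m)$. This holds at any fixed confidence level in $(1/2,1)$. We now compare this error with the usual statistical scale $I^{-1/2}$.

**Corollary 1.** *Let $\mu\le1/(25m)$. Consider the class defined by A.1–A.3, or the class defined by A.1, A.2 and A.4. For any sequence $R=R(I)$, there is a method with maximum sample size $R$ for which $\sqrt I\,\|\hat\theta-\theta^*\|\to0$ in probability, uniformly over the class, if and only if*

$$\frac{R\ln I}{\sqrt I}\to\infty.$$

*On the first class, if $R\sim c\sqrt I/\ln I$ with $c>0$, the optimal error is asymptotic to $\pi M/(2\mu c\sqrt I)$.*

*Proof.* If $R\sim c\sqrt I/\ln I$, Lemma 1 gives $d^2\sim c\sqrt I/2$, which proves the last claim. If $R\ln I/\sqrt I$ is bounded along a subsequence, we may increase $R$ there to a sequence of this form and apply Theorem 3. If it tends to infinity, we use $\min\{R,\lfloor\sqrt I\rfloor\}$ draws. Then $d^2/\sqrt I\to\infty$, and Theorem 1 or Theorem 2 applies. □

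## 6 Conclusion

We have determined the worst-case cost of fixing a maximum sample size per individual, as is done in [3]. On the classes considered, the classical requirement of $\sqrt I$ draws can be lowered to $\sqrt I/\ln I$. No black-box bias correction, choice of nodes or variable sample size strategy lowers it further.

The maximum is essential to the argument. Without it, rejection sampling gives an unbiased score after $1/P_i$ draws on average (see Hajivassiliou and McFadden [6]). Under A.3, this amounts to at most $(M+2)I$ expected draws per gradient.

The lower bound concerns computing $\theta^*$ for given data. We do not claim that the hard data sets are typical samples from a correctly specified model, for which other simulation estimators are available (McFadden [13], Lee and Song [9]).

The exact constant under A.4 remains open. Our results are also asymptotic and count only draws. Both algorithms may use large coefficients of both signs, and we have not tested their numerical behaviour.
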